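# Blind spectral unmixing of normalized independent abundances: the parametric rate and the gamma obstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurately endmembers can be estimated from highly mixed pixels when the law of the abundances is unknown. The abundances are obtained by normalizing independent positive weights with unknown, possibly different laws, and each pixel may carry an arbitrary illumination factor. We assume five or more linearly independent endmembers, and non-constant weights with bounded moments of orders $r$ and $-r$ for some $r>1$. We prove that the answer depends on how many weights are not gamma distributed. If there are at least two, and the model lies outside one explicit finite-dimensional family, then $N$ pixels determine the endmember directions with error of order $N^{-1/2}+\sigma$, where $\sigma$ is a small known bound on the relative noise. Without noise, the estimator is asymptotically normal and its rate is locally minimax. No pure pixels or smooth densities are needed. If at most one weight is not gamma, as for Dirichlet abundances, then no estimator attains any polynomial rate uniformly over a neighborhood of the model, even without noise.

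*Keywords:* Blind source separation (BSS); Dependent component analysis (DCA); Dirichlet distribution; Minimax rate; Spectral unmixing

## 0. Introduction

Under the linear mixing model, a pixel of a hyperspectral image is a combination of a few material spectra (endmembers), weighted by fractional abundances. Blind unmixing recovers both from the image. Since the abundances sum to one, they are dependent, and independent component analysis (ICA) does not apply [1].

Caiafa, Salerno, Proto and Fiumi [2] proposed to extract the abundances at the local maxima of a non-Gaussianity measure. They showed that sources with linear conditional expectations are stationary points of this measure, and they proposed a rule for fixing the scale of the extracted sources. Their synthetic abundances were made by dividing independent random weights by their sum. They measured the effect of the number of pixels by simulation. How accurately the endmembers, including their scale, can be estimated in such a model was left open.

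Later guarantees are mainly of three kinds. Geometric ones require pure pixels, or data that are well spread over the simplex [3]. Statistical ones allow highly mixed data but prescribe the family of the abundance law: uniform [4], Dirichlet [5,6], or normalized infinitely divisible with a given Lévy measure [7]. The last is the closest to our setting. Finally, the zero-correlation form of the condition in [2], pairwise mean independence, gives generic identifiability [8], but abundances are necessarily correlated. To our knowledge, no parametric rate has been proved for highly mixed data with weights of arbitrary unknown laws.

In this paper we obtain such a rate and find what obstructs it. We assume $P\ge5$ linearly independent endmembers and non-constant weights with two-sided moments of an order $r>1$. With at least two non-gamma weights, the noise-free local minimax rate is $N^{-1/2}$, apart from one finite-dimensional family that we leave undecided. With at most one, it is slower than every power of $N$. The gamma law thus obstructs unmixing much as the Gaussian law obstructs ICA (compare [9]). In particular, the Dirichlet law, which is the usual benchmark, is a singular point of the problem.

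Our contrast adapts characteristic-function ICA [10,11] to log-ratios. We also use Kotlarski's method for ratios [12], the gamma property characterized by Lukacs [13], and support geometry in the spirit of bounded component analysis [14].

Section 1 presents the model. Section 2 gives the estimator and its rate, and Section 3 treats scale and the gamma obstruction. Examples are in Section 4 and conclusions in Section 5. The proofs are in the appendices.

## 1. Hyperspectral imagery: a model with independent weights

### 1.1. Sensor model (mixtures)

We take the number of channels equal to the number $P$ of endmembers. A fixed linear reduction that is injective on the span of the spectra brings the data to this form. A pixel is

$$\mathbf x=\gamma\,\mathbf A\mathbf w+\mathbf n, \tag{1}$$

where $\mathbf A$ is invertible with unit columns $\mathbf a_1,\dots,\mathbf a_P$, and $\gamma>0$ is a gain. The gain and the noise may depend on $\mathbf w$ in any way, provided that

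$$E\big[\|\mathbf n\|/\|\gamma\mathbf A\mathbf w\|\;\big|\;\mathbf w\big]\le\sigma \tag{2}$$

for a known $\sigma\ge0$. We observe $N$ independent, identically distributed pixels, and write $E_N$ for the sample average.

### 1.2. Abundance model (sources)

The weights $w_1,\dots,w_P$ are positive and independent, with unknown laws $\mu_1,\dots,\mu_P$. A gain of the form $\gamma=1/\sum_kc_kw_k$, with $c_k>0$, gives the usual model with spectra $\mathbf a_k/c_k$ and abundances

$$s_k=\frac{c_kw_k}{\sum_jc_jw_j}. \tag{3}$$

Other gains account for changes of illumination.

### 1.3. Notation and basic definitions

**Definition 1.** Fix $r\in(1,2]$ and $K>1$. The class $\mathcal K$ consists of the models $m=(\mathbf A,\mu_1,\dots,\mu_P)$ such that, for every $k$,

$$\|\mathbf A^{-1}\|\le K,\qquad E[w_k^r+w_k^{-r}]\le K,\qquad \operatorname{Var}\log w_k\ge1/K. \tag{4}$$

A model is *interior* if these inequalities are strict.

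Every model with non-constant weights and finite moments of orders $\pm r$ is interior for large $K$. Neighborhoods refer to convergence of matrices and weak convergence of laws. In this topology $\mathcal K$ is compact, by tightness and uniform integrability.

- $Q_m$ is the law of the direction $\mathbf A\mathbf w/\|\mathbf A\mathbf w\|$. It is continuous in $m$.
- The error is $d(\mathbf A,\mathbf B)=\min_\Pi\|\mathbf A-\mathbf B\Pi\|_F$, over permutation matrices $\Pi$.
- For $\mathcal U\subset\mathcal K$, we set $R_N(\mathcal U,t)=\inf_{\tilde{\mathbf A}}\sup_{m\in\mathcal U}\Pr_m\{d(\tilde{\mathbf A},\mathbf A)>t\}$. The infimum is over all estimators based on $N$ draws from $Q_m$.
- A *gamma* weight has a gamma law of any shape and scale. A *translated gamma* weight is a gamma weight plus a positive constant.

## 2. Spectral unmixing with a log-ratio contrast

### 2.1. The estimator

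Let $\Sigma=\{\omega\in\mathbb R^P:\sum_k\omega_k=0\}$. For $\omega\in\Sigma$, put

$$\chi_\omega(\mathbf y)=\prod_k|y_k|^{\mathrm i\omega_k},$$

with value zero if some $y_k=0$. This function is unaffected by the gain. For a function $\phi$ on $\Sigma$, define

$$\Psi[\phi]=\phi(\omega+u)\phi(\omega+v)-\phi(\omega)\phi(\omega+u+v), \tag{5}$$

where $u=t(\mathbf e_i-\mathbf e_j)$, $v=t'(\mathbf e_k-\mathbf e_l)$, and $i,j,k,l$ are distinct. We give $\Psi[\phi]$ the $L^2$ norm obtained by integrating over $\|\omega\|\le1$ and $|t|,|t'|\le1$, and summing over the indices.

By independence, $\Psi[\phi]=0$ for $\phi(\omega)=E\chi_\omega(\mathbf w)$. This suggests the contrast

$$\mathcal C(\mathbf B)=\big\|\Psi\big[\omega\mapsto E_N\chi_\omega(\mathbf B^{-1}\mathbf x)\big]\big\|. \tag{6}$$

It is invariant under permutation and rescaling of the columns of $\mathbf B$, and it involves no estimate of the laws $\mu_k$.

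To localize the search we use a Parzen window. Let $\varphi$ be the standard Gaussian density on $\mathbb R^P$, let $\Delta(Q,Q')=\|(Q-Q')*\varphi\|_{L^2}$, and let $\hat Q$ be the empirical law of the pixel directions. The estimator is defined in two steps.

*Screening.* Let $\mathcal F$ be the set of matrices of the models $m\in\mathcal K$ with $\Delta(\hat Q,Q_m)\le N^{-1/4}+\sqrt\sigma$.

*Minimization.* Choose measurably $\hat{\mathbf A}\in\mathcal F$ with $\mathcal C(\hat{\mathbf A})\le\inf_{\mathcal F}\mathcal C+1/N$. If $\mathcal F$ is empty, choose any matrix.

### 2.2. Regularity condition

**Definition 2.** A model is *regular* if at least three weights are not gamma, or if exactly two are not gamma and these two are not both translated gamma.

**Theorem 3.** *Let $P\ge5$. As $N\to\infty$ and $\sigma\to0$, $d(\hat{\mathbf A},\mathbf A)\to0$ in probability, uniformly over $\mathcal K$. If $m_0\in\mathcal K$ is interior and regular, with matrix $\mathbf A_0$, then the following hold.*

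*(I) There is a neighborhood $\mathcal U$ of $m_0$ with this property. For every $\varepsilon>0$ there are $C$, $N_0$ and $\sigma_0>0$ such that*

$$\Pr\nolimits_m\{d(\hat{\mathbf A},\mathbf A)>C(N^{-1/2}+\sigma)\}\le\varepsilon$$

*for all $m\in\mathcal U$, $N\ge N_0$ and $\sigma\le\sigma_0$, and for all gains and noises satisfying (2).*

*(II) Under $m_0$ with $\sigma=0$, and after reordering the columns, $\sqrt N(\hat{\mathbf A}-\mathbf A_0)$ converges in law to a centered Gaussian matrix.*

*(III) For every neighborhood $\mathcal U$ of $m_0$ there is $c>0$ such that $R_N(\mathcal U,cN^{-1/2})\ge1/4$ for large $N$.*

**Proof.** See Appendix A.

The main step is to show that the derivative of (5) with respect to the matrix is injective. A vector in its kernel leads to a functional equation for the Mellin transforms of the weights. That equation can hold only if all but at most one of the weights are gamma or translated gamma.

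## 3. Scale ambiguity and the gamma obstruction

In the noise-free model (3), the pixels lie on a hyperplane $\boldsymbol\ell^T\mathbf x=1$, which the data determine as soon as they span $\mathbb R^P$. The spectra are $\mathbf a_k/\boldsymbol\ell^T\mathbf a_k$. Under its hypotheses, Theorem 3 therefore gives the spectra with their correct scale, and hence the abundances, at rate $N^{-1/2}$.

The situation is different near gamma weights.

**Theorem 4.** *Let $m_0\in\mathcal K$ be interior, with at most one weight that is not gamma. For every neighborhood $\mathcal U$ of $m_0$ and every $\kappa>0$,*

$$\liminf_{N\to\infty}R_N(\mathcal U,N^{-\kappa})\ge\tfrac12 .$$

**Proof.** See Appendix B.

On a fixed hyperplane, a pixel and its direction determine each other, so this bound also applies to the model (3). Near a Dirichlet model, the hard alternatives in the proof shrink the simplex toward one vertex. They replace $s_1$ by $(1+h)s_1-h$ and every other $s_j$ by $(1+h)s_j$. The centered, unit-variance sources do not change at all. The difficulty thus lies in the scale and offset of the sources, which is the ambiguity considered in [2, Section 3].

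## 4. Examples

### 4.1. Highly mixed regular models

Lognormal weights give regular models. So do any non-constant weights supported in compact subsets of $(0,\infty)$, including discrete ones.

If all weights lie in $[1,1+\varepsilon]$ with $\varepsilon$ small, every pixel is close to one interior point of the simplex, and the purity condition of [3] fails. Theorem 3 still applies when $P\ge5$. Linear conditional expectations are not needed either. For generic two-valued weights, $s_1$ determines $s_2$, but not linearly.

### 4.2. Dirichlet abundances

Dirichlet abundances with all parameters above $r$ fall under Theorem 4. If the law is known to be Dirichlet with a given total concentration, moments up to order three suffice for estimation [5]. Theorem 4 shows that no polynomial rate survives uniformly when the laws of the weights are only known to be near gamma laws.

### 4.3. Three endmembers

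Some lower bound on $P$ is necessary. Let $w_1,w_2$ have density $2t$ on $(0,1)$, and let $w_3$ have density $3t^{-4}$ on $(1,\infty)$. These weights are not gamma and satisfy the moment condition for $r<2$. The vector $(w_1/w_3,w_2/w_3)$ has density

$$12\min(z_1,z_2)\,(1-\max(z_1,z_2))$$

on the unit square, which is invariant under $\mathbf z\mapsto\mathbf 1-\mathbf z$. Hence the columns $\mathbf a_1,\mathbf a_2,\mathbf a_3$ and the columns $-\mathbf a_1,-\mathbf a_2,\mathbf a_1+\mathbf a_2+\mathbf a_3$ give the same law of directions. (The class $\mathcal K$ puts no sign constraint on the spectra.)

## 5. Conclusion and discussion

For five or more endmembers, and under the bounds (4), normalizing independent weights does not prevent blind unmixing at the parametric rate in regular models. Near models with at most one non-gamma weight, it rules out every uniform polynomial rate.

Two cases remain open: four endmembers, and the family with two translated gamma weights and all other weights gamma. The negative moment excludes weights that are uniform on $[0,1]$, although it allows those uniform on $[\varepsilon,1]$. The constants are not explicit in $P$ or $K$, and we make no claim about the computational cost of the estimator. At a fixed noise level, Theorem 3 gives an error bound and not consistency.

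## Appendix A. Proof of Theorem 3

The symbols $O_P$ and $o_P$ are uniform over $\mathcal K$ and over the noises satisfying (2), as $N\to\infty$ and $\sigma\to0$.

### A.1. Consistency

The map $\mathbf y\mapsto\varphi(\cdot-\mathbf y)$ is bounded and Lipschitz into $L^2$. A variance computation and (2) give $\Delta(\hat Q,Q_m)=O_P(N^{-1/2}+\sigma)$. Thus $\mathbf A\in\mathcal F$ with probability tending to one.

The distance $\Delta$ is continuous under weak convergence and vanishes only for equal laws. By compactness and Proposition 7 in Appendix C, for each $\varepsilon>0$,

$$\inf\{\Delta(Q_m,Q_{m'}):m,m'\in\mathcal K,\ d(\mathbf A,\mathbf A')\ge\varepsilon\}>0 .$$

Hence $\sup_{\mathbf B\in\mathcal F}d(\mathbf B,\mathbf A)=o_P(1)$.

### A.2. Linearization of the contrast

For a small real matrix $\mathbf H$ with zero diagonal, let $\mathbf B_{\mathbf H}$ be $\mathbf A(\mathbf I+\mathbf H)^{-1}$ with normalized columns. Every unit-column matrix $\mathbf B$ near $\mathbf A$ has this form: divide each row of $\mathbf B^{-1}\mathbf A$ by its diagonal entry. Moreover, $\|\mathbf H\|$ and $\|\mathbf B_{\mathbf H}-\mathbf A\|$ are uniformly comparable. Put

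$$\phi(\omega)=E\chi_\omega(\mathbf w),\quad \tilde\phi(\omega)=E_N\chi_\omega(\mathbf w),\quad \hat\phi_{\mathbf H}(\omega)=E_N\chi_\omega((\mathbf I+\mathbf H)\mathbf A^{-1}\mathbf x).$$

Then $\mathcal C(\mathbf B_{\mathbf H})=\|\Psi[\hat\phi_{\mathbf H}]\|$. Only frequencies with $\|\omega\|\le4$ occur. For these,

$$|\chi_\omega(\mathbf 1+\mathbf h+\mathbf g)-1-\mathrm i\,\omega^T\mathbf h|\le C(\|\mathbf h\|^r+\|\mathbf g\|). \tag{7}$$

This follows from Taylor's formula if $\|\mathbf h\|,\|\mathbf g\|\le1/4$, and from $|\chi_\omega|\le1$ otherwise.

Let $\Omega=\sum_{a,b}w_b/w_a$, so that $E\Omega^r\le C$. Apply (7) with

$$h_a=(\mathbf H\mathbf w)_a/w_a,\qquad g_a=((\mathbf I+\mathbf H)\mathbf A^{-1}\mathbf n)_a/(\gamma w_a).$$

Here $\|\mathbf h\|\le C\|\mathbf H\|\Omega$ and $\|\mathbf g\|\le C\Omega\|\mathbf n\|/\|\gamma\mathbf A\mathbf w\|$. Define

$$(L\mathbf H)(\omega)=\mathrm i\sum_{a\ne b}H_{ab}\,\omega_a\,E[\chi_\omega(\mathbf w)w_b/w_a],$$

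and define $\tilde L$ in the same way with $E_N$. We obtain, simultaneously for all small $\mathbf H$,

$$\sup_\omega|\hat\phi_{\mathbf H}-\tilde\phi-\tilde L\mathbf H|\le O_P(1)\|\mathbf H\|^r+O_P(\sigma). \tag{8}$$

Evaluate these functions at any of the four arguments in (5). In $L^2$ norm, $\tilde\phi-\phi=O_P(N^{-1/2})$ by Fubini's theorem. Also $\tilde L-L=o_P(1)$. Indeed, the part with $\Omega\le N^{1/4}$ has mean square $O(N^{-1/2})$, and the rest has mean norm at most $CE[\Omega;\Omega>N^{1/4}]\to0$.

Write $\Psi[f]=\mathsf S(f,f)$ with $\mathsf S$ symmetric and bilinear, and set $T_m\mathbf H=2\mathsf S(\phi,L\mathbf H)$. The functions $\phi$, $\tilde\phi$ and $\hat\phi_{\mathbf H}$ are bounded by one, and $\sup|\tilde L\mathbf H|\le O_P(1)\|\mathbf H\|$. Expanding $\Psi$ about $\tilde\phi$ and using (8) gives

$$\big\|\Psi[\hat\phi_{\mathbf H}]-\Psi[\tilde\phi]-T_m\mathbf H\big\|\le\big(o_P(1)+O_P(1)\|\mathbf H\|^{r-1}\big)\|\mathbf H\|+O_P(\sigma). \tag{9}$$

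Since $\Psi[\phi]=0$, a fourth-moment bound for $\tilde\phi-\phi$ gives

$$\Psi[\tilde\phi]=2\mathsf S(\phi,\tilde\phi-\phi)+O_P(1/N). \tag{10}$$

The first term on the right is an average of independent, centered, bounded elements of $L^2$. It is therefore $O_P(N^{-1/2})$.

### A.3. Injectivity of the derivative

For a weight $w$ with law $\mu$, the function $M(z)=Ew^z$ is holomorphic for $|\operatorname{Re}z|<r$. Near zero, define

$$p(z)=zM(z-1)/M(z),\qquad q(z)=M(z+1)/M(z).$$

**Lemma 5.** *The derivatives $p'$ and $q'$ are linearly independent. If $\alpha p'+\beta q'=1$ with $\alpha,\beta$ real, then $\alpha\ge0$, $\beta>0$, and $w-\alpha$ is gamma. In particular, $p'$ is not constant.*

**Proof.** Suppose $\alpha p'+\beta q'=\kappa$, with $\kappa\in\{0,1\}$ and $(\alpha,\beta)\ne0$. Integration and analytic continuation give, for some real $\delta$ and all imaginary $z$,

$$\alpha zM(z-1)+\beta M(z+1)=(\kappa z+\delta)M(z).$$

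This says that $E[(\alpha-\kappa w)\psi'(w)+(\beta w-\delta)\psi(w)]=0$ for $\psi(w)=w^z$. Fourier inversion in $\log w$ extends the identity to all $\psi\in C_c^\infty(0,\infty)$. Thus, as distributions on $(0,\infty)$,

$$((\kappa w-\alpha)\mu)'+(\beta w-\delta)\mu=0. \tag{11}$$

Let $\kappa=0$. If $\alpha=0$, then $\mu$ is a point mass. If $\alpha\ne0$, then $\mu$ has a density with a positive limit at zero, which contradicts $Ew^{-1}<\infty$. Since $p$ and $q$ are real on the real axis, this proves linear independence.

Let $\kappa=1$ and $\lambda=\delta-\alpha\beta$. On each side of $\alpha$, the density of $\mu$ is a multiple of $|w-\alpha|^{\lambda-1}e^{-\beta w}$. If $\alpha\ne0$, the piece adjacent to zero vanishes, again because $Ew^{-1}<\infty$. So $\alpha\ge0$ and $\mu$ lives on $[\alpha,\infty)$. As $w$ is non-constant, the density on $(\alpha,\infty)$ is nonzero, and integrability forces $\lambda,\beta>0$. This density solves (11) by itself. Subtracting it gives $\lambda\mu\{\alpha\}=0$, so there is no atom. ∎

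**Lemma 6.** *If $P\ge5$ and $m$ is regular, then $T_m$ is injective.*

**Proof.** Suppose $T_m\mathbf H=0$. Near the origin put $F=L\mathbf H/\phi$. With $z_a=\mathrm i\omega_a$,

$$F=\sum_{a\ne b}H_{ab}\,p_a(z_a)q_b(z_b).$$

Since $\Psi[\phi]=0$,

$$T_m\mathbf H=\phi(\omega)\phi(\omega+u+v)\,[F(\omega+u)+F(\omega+v)-F(\omega)-F(\omega+u+v)].$$

Hence $(\partial_i-\partial_j)(\partial_k-\partial_l)F=0$ on $\Sigma$ near zero. Writing

$$G_{ab}=H_{ab}\,p_a'(z_a)q_b'(z_b)+H_{ba}\,q_a'(z_a)p_b'(z_b),$$

this reads $G_{ik}-G_{il}-G_{jk}+G_{jl}=0$. Because $P\ge5$, a fifth coordinate absorbs the constraint defining $\Sigma$. So $z_i,z_j,z_k,z_l$ are free, and by analyticity they may be taken real.

Differentiating in $z_i$ shows that $\partial_iG_{ik}$ depends neither on $k$ nor on $z_k$. There are therefore functions $f_i$ such that

$$H_{ik}\,p_i''(z)q_k'(z')+H_{ki}\,q_i''(z)p_k'(z')=f_i(z)\qquad(k\ne i). \tag{12}$$

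Suppose that row $i$ of $\mathbf H$ is nonzero. By Lemma 5, $f_i\not\equiv0$. Evaluating (12) at a point where $f_i\ne0$ gives, for every $k\ne i$, a relation

$$\alpha_kp_k'+\beta_kq_k'=1, \tag{13}$$

where $\alpha_k$ is a multiple of $H_{ki}$. Thus $w_k-\alpha_k$ is gamma. If $w_k$ is not gamma, then $\alpha_k>0$, so row $k$ is nonzero.

By regularity, some such $k\ne i$ exists. Applying the same argument to row $k$ gives (13) for the index $i$ as well. All weights are now gamma or translated gamma. Regularity then provides three indices with $\alpha_k>0$, and their rows are nonzero.

Compare (12) with (13), using the linear independence of $p_k'$ and $q_k'$. For all $j\ne k$,

$$H_{jk}\,p_j''=\beta_kf_j,\qquad H_{kj}\,q_j''=\alpha_kf_j .$$

The first identity gives constants $c_j$ with $f_j=c_jp_j''$ and $H_{jk}=c_j\beta_k$. Insert these in the second, and use $\beta_jq_j''=-\alpha_jp_j''$. The result is

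$$c_k\alpha_j+c_j\alpha_k=0 .$$

For our three indices, the numbers $c_j/\alpha_j$ are nonzero and pairwise opposite. This is impossible, so $\mathbf H=0$. ∎

### A.4. Proof of (I) and (II)

Uniform integrability makes $T_m$ continuous in $m$. By Lemma 6, $\|T_m\mathbf H\|\ge c\|\mathbf H\|$ on a neighborhood $\mathcal U$ of $m_0$, for some $c>0$.

By Section A.1, after reordering, $\hat{\mathbf A}=\mathbf B_{\hat{\mathbf H}}$ with $\hat{\mathbf H}=o_P(1)$. Also $\mathcal C(\hat{\mathbf A})\le\mathcal C(\mathbf A)+1/N$ with probability tending to one. Equation (9) then yields

$$(c-o_P(1))\|\hat{\mathbf H}\|\le2\|\Psi[\tilde\phi]\|+O_P(\sigma)+1/N .$$

With (10), this proves (I).

For (II), let $\mathbf H^*$ minimize $\|\Psi[\tilde\phi]+T_{m_0}\mathbf H\|$ over real zero-diagonal matrices. It is a fixed bounded linear function of $\Psi[\tilde\phi]$. By (10), $\sqrt N\,\mathbf H^*$ is asymptotically centered Gaussian.

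Replacing $\mathbf A_0$ by $\mathbf B_{\mathbf H}$ moves $Q_{m_0}$ by $O(\|\mathbf H\|)$ in $\Delta$. Since $m_0$ is interior, $\mathbf B_{\mathbf H^*}\in\mathcal F$ with probability tending to one. By (9),

$$\|\Psi[\tilde\phi]+T_{m_0}\hat{\mathbf H}\|^2\le\|\Psi[\tilde\phi]+T_{m_0}\mathbf H^*\|^2+o_P(1/N).$$

Pythagoras' theorem gives $\hat{\mathbf H}-\mathbf H^*=o_P(N^{-1/2})$. The smoothness of $\mathbf H\mapsto\mathbf B_{\mathbf H}$ completes the proof.

### A.5. Proof of (III)

We use Le Cam's two-point bound [15]. If $m,m'\in\mathcal U$ and $d(\mathbf A,\mathbf A')>2t$, then

$$R_N(\mathcal U,t)\ge\tfrac12\big(1-\mathrm{TV}(Q_m^{\otimes N},Q_{m'}^{\otimes N})\big). \tag{14}$$

We may take $\mathcal U$ open. By truncation and smoothing, it contains an interior model in which $w_2$ is bounded and $w_1$ has density $g^2$, with $g\in C_c^\infty(0,\infty)$.

Replace $\mathbf a_2$ by $\mathbf a_2+h\mathbf a_1$, and absorb its norm into $w_2$. For small $h$ the new model is in $\mathcal U$, and its matrix is at distance at least a constant times $h$. The change amounts to replacing $w_1$ by $w_1+hw_2$. The squared Hellinger distance is therefore at most $h^2\|g'\|_2^2\,Ew_2^2$. If $h$ is a small multiple of $N^{-1/2}$, the total variation in (14) is at most $1/2$. ∎

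## Appendix B. Proof of Theorem 4

Take $\mathcal U$ open. Let $w_2,\dots,w_P$ be gamma with rates $\beta_j$, and put $S=\sum_{j\ge2}\beta_jw_j$. Then $S$ is gamma with unit rate and some shape $b$, and it is independent of $\zeta=(w_2,\dots,w_P)/S$. The direction of $\mathbf w$ is a function of the independent pair $(w_1/S,\zeta)$. Let $G_k$ denote a unit-rate gamma variable of shape $k$, independent of everything else.

*A shift can be absorbed in the first weight.* Fix an integer $k\ge3$, and let $0<h\le1$. The density of $Z=G_k/S$ is $c\,z^{k-1}(1+z)^{-k-b}$. Put $Y=(Z-h)/(1+h)$, so that

$$Z=Y+h(1+Y),\qquad 1+Z=(1+h)(1+Y).$$

For $y>0$, the density of $Y$ is

$$c\,(1+h)^{1-k-b}\sum_{j=0}^{k-1}\binom{k-1}{j}h^j\,\frac{y^{k-j-1}}{(1+y)^{k-j+b}} .$$

The $j$th term is a positive multiple, of order $h^j$, of the density of $G_{k-j}/S$. Also $\Pr\{Y\le0\}=O(h^k)$. Discard this event and the terms with $j\ge k-2$, renormalize, and rescale by $\lambda\ge h$. We obtain a random index $J\le k-3$, with $\Pr\{J\ne0\}\le C_kh/\lambda$, such that

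$$\mathrm{TV}\Big(\frac{\lambda G_k}{S},\ \frac{(\lambda+h)G_{k-J}}{S}+h\Big)\le C_k(h/\lambda)^{k-2}. \tag{15}$$

*The two models.* Let $\lambda=\max(w_1,1/k)/k$, which is random and at least $k^{-2}$. Let $m_k$ be $m_0$ with $w_1$ replaced by $\lambda G_k$. As $k\to\infty$, this weight converges in law to $w_1$, and the quantities in (4) converge too. Fix $k$ so large that $m_k$ is an interior model in $\mathcal U$ and $(k-2)\kappa>1$.

Define $m_{k,h}$ by two changes. Replace the first weight by $w_1'=(\lambda+h)G_{k-J}$, with $J$ drawn given $\lambda$ as in (15). Replace $\mathbf a_j$ by $\mathbf a_j+h\beta_j\mathbf a_1$ for $j\ge2$, and absorb the column norms into the weights.

Since $k-J\ge3>r$, the quantities in (4) converge as $h\to0$. So $m_{k,h}\in\mathcal U$ for small $h$. Its matrix is at distance at least $c'h$ from that of $m_k$, for some $c'>0$.

Under $m_{k,h}$, a pixel has the direction of $\mathbf A_0(w_1'+hS,w_2,\dots,w_P)^T$. By (15) and the independence of $\zeta$,

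$$\mathrm{TV}(Q_{m_k},Q_{m_{k,h}})\le Ch^{k-2}.$$

Take $h=3N^{-\kappa}/c'$. Then $Nh^{k-2}\to0$, and (14) proves the theorem. ∎

## Appendix C. Uniqueness of the mixing matrix

This appendix supplies the qualitative statement used in Section A.1.

**Proposition 7.** *If $P\ge5$, $m,m'\in\mathcal K$ and $Q_m=Q_{m'}$, then $d(\mathbf A,\mathbf A')=0$.*

The *axes* of a model are the lines $\mathbb R\mathbf a_k$. Let $x_k$ be the coordinates in the basis $(\mathbf a_k)$. Let $\underline w_k<\overline w_k$ be the essential bounds of $w_k$, and put

$$U=\{i:\overline w_i<\infty\},\qquad L=\{j:\underline w_j>0\}.$$

For $i\in U$ and $j\in L$, set $\xi_i=x_i/\overline w_i$ and $\eta_j=x_j/\underline w_j$. A *pair* is an element $(i,j)\in U\times L$ with $i\ne j$.

### C.1. A planar lemma

We use the following fact. Let $W_1,W_2$ and $R\ge0$ be independent, with each $W_k$ of constant strict sign.

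**(D)** The covariance of $\arctan(RW_1+c_1)$ and $\arctan(RW_2+c_2)$ vanishes only if $R$ is constant. Otherwise it has the sign of $W_1W_2$.

Indeed, it is the covariance of two strictly monotone functions of $R$.

**Lemma 8.** *Let $\mathbf W$ have two independent, positive, non-constant components. Suppose that each component of $\mathbf W'=\mathbf W+\mathbf d$ has constant strict sign. Let $R,R'>0$ be independent of $\mathbf W$. If $R\mathbf W+\mathbf c\overset d=R'\mathbf W'$, then $\mathbf c=R\mathbf d$ almost surely.*

**Proof.** It suffices to show that $\mathbf c=\tau\mathbf d$ for some $\tau$ such that $R-\tau$ or $R'-\tau$ does not change sign. To see this, assume $\mathbf d\ne0$.

In the first case, $\mathbf W'+(\tau/R-1)\mathbf d$ and $\mathbf W'$ have the same law of directions. The function $t\mapsto\mathbf d^T(\mathbf z+t\mathbf d)/\|\mathbf z+t\mathbf d\|$ is nondecreasing, and strictly increasing unless $\mathbf z$ is parallel to $\mathbf d$. Since $\mathbf W'$ is not supported on a line, taking expectations gives $R=\tau$. In the second case, the same argument gives $R'=\tau$. Then $R\mathbf W\overset d=\tau\mathbf W$, and (D) gives $R=\tau$.

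Let $\rho,\rho'$ be the essential infima of $R,R'$. There are three cases.

*The components of $\mathbf W'$ have opposite signs.* By (D), $R$ and $R'$ are constant. An increasing affine map that preserves a non-degenerate law is the identity. So $R=R'$ and $\mathbf c=R\mathbf d$.

*Both are positive.* Comparing essential infima gives $\mathbf c=\rho'\underline{\mathbf W}'-\rho\underline{\mathbf W}$. If $\underline{\mathbf W}=0$, take $\tau=\rho'$. If $\underline{\mathbf W}'=0$, take $\tau=\rho$.

Otherwise, say $\underline W_1>0$. Subtract the infima from both sides, and condition on the first component being at most $\varepsilon\to0$. On the left this forces $R\to\rho$, so the second component tends in law to $\rho(W_2-\underline W_2)$. On the right the second component is at least $\rho'(W_2-\underline W_2)$, and $W_2$ is unaffected by the conditioning. Thus $\rho\ge\rho'$. By symmetry $\rho=\rho'$, and we take $\tau=\rho$.

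*Both are negative.* Now $\mathbf W$ is bounded. Comparing suprema shows that $\bar\rho=\operatorname{ess\,sup}R$ is finite and that $\mathbf c=\rho'\overline{\mathbf W}'-\bar\rho\,\overline{\mathbf W}$. If $\overline{\mathbf W}'=0$, take $\tau=\bar\rho$.

Otherwise, say $\overline W_1'<0$. Conditioning on the first component approaching its supremum forces $R\to\bar\rho$ and $R'\to\rho'$. Hence $\bar\rho W_2+c_2\overset d=\rho'(W_2+d_2)$. So $\bar\rho=\rho'$, and again we take $\tau=\bar\rho$. ∎

### C.2. Two common axes suffice

**Lemma 9.** *Consider two models with $P\ge4$ non-constant weights, finite moments of orders $\pm r$, and the same law of directions. Suppose that the first has a pair $(i,j)$, and that two of its axes with indices outside $\{i,j\}$ are axes of the second. Then their columns agree up to order and positive factors.*

**Proof.** Arrange that $\mathbf a_k'=\pm\mathbf a_k$ for the common axes $k=1,2$. Split vectors into their first two coordinates and a remainder in the span of $\mathbf a_3,\dots,\mathbf a_P$. The two mixtures become

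$$(\mathbf W,\mathbf V)\qquad\text{and}\qquad(\mathbf W'-\Lambda\mathbf V',\mathbf V').$$

Here $\mathbf W=(w_1,w_2)$, $\mathbf W'=(\pm w_1',\pm w_2')$, and $\Lambda$ is linear. Each of $\mathbf V,\mathbf V'$ is an invertible mixture of the remaining weights of its model. Put $R=1/\|\mathbf V\|$ and $\Theta=R\mathbf V$, and define $R',\Theta'$ likewise. Then

$$(\Theta,\ R\mathbf W+\Lambda\Theta)\overset d=(\Theta',\ R'\mathbf W'). \tag{16}$$

Choose $\mathbf v_0$ in the support of $\mathbf V$ with $\xi_i(\mathbf v_0)=\eta_j(\mathbf v_0)=1$. Condition (16) on the first component lying in shrinking neighborhoods of $\mathbf v_0/\|\mathbf v_0\|$. Since $\xi_i(\Theta)\le R\le\eta_j(\Theta)$, we have $R\to1/\|\mathbf v_0\|$. The conditional laws of $R'$ are then tight on $[0,\infty)$. A subsequential limit $\tilde R$, independent of $\mathbf W'$, satisfies

$$(\mathbf W+\Lambda\mathbf v_0)/\|\mathbf v_0\|\overset d=\tilde R\,\mathbf W'.$$

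By (D), $\tilde R$ is constant, and it is positive because $\mathbf W$ is non-constant. After multiplying all weights of the second model by one constant, we have $\mathbf W'\overset d=\mathbf W+\mathbf d$, with $\mathbf d=\Lambda\mathbf v_0$.

Next, disintegrate (16) over $\Theta$. Lemma 8 gives $\Lambda\Theta=R\mathbf d$, that is, $\Lambda\mathbf V=\mathbf d$ almost surely. The support of $\mathbf V$ lies in no affine hyperplane. So $\Lambda=0$, $\mathbf d=0$, and both signs are positive.

For bounded Borel $f$ and $|\operatorname{Re}z|<r$, equation (16) now gives

$$E[f(\Theta)R^z]\,Ew_1^z=E[f(\Theta')R'^z]\,Ew_1^z .$$

All factors are holomorphic and $Ew_1^z\not\equiv0$, so this factor cancels. Hence $\mathbf V\overset d=\mathbf V'$.

The Darmois–Skitovich theorem [16] states that a variable entering two independent linear forms of independent variables, with nonzero coefficients in both, is Gaussian or constant. No weight is of this kind. The remaining columns therefore agree up to order and scale, and the factors are positive because the weights are. ∎

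### C.3. Proof of Proposition 7

The closed convex cone generated by the support of $Q_m$ is

$$\mathsf C=\{\mathbf x:\ x_k\ge0\text{ for all }k,\ \ \xi_i\le\eta_j\text{ for all pairs }(i,j)\}.$$

Indeed, each point of this set with positive coordinates is a multiple of a point of the box with sides $[\underline w_k,\overline w_k]$. Both models have the same cone. If neither has a pair, its edges give the columns of both. Otherwise we look for the axes required by Lemma 9, exchanging the models if needed.

Put $p=|U|$, $q=|L|$ and $n=|U\cup L|$. Call the indices outside $U\cup L$ *free*. For $k\notin U$, the column $\mathbf a_k$ spans an edge of $\mathsf C$. If there is no pair, or if $p=1$, the cone is simplicial.

If $p\ge2$ and $q\ge1$, the facets are the *pair facets* $\xi_i=\eta_j$ and the *zero facets* $x_k=0$ with $k\notin L$. Each of these is spanned by a face of the box. For $j\in L$, the equation $x_j=0$ forces another coordinate to vanish, and so gives no facet. Apart from the $P-n$ free ones, the number of facets is

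$$2(n-1)+(p-2)(q-1). \tag{17}$$

In this case the cone is simplicial exactly when $n=2$.

**Simplicial cones.** A model with a pair $(i,j)$ has $U\subset\{i,j\}$, so its $P-2$ other axes are edges. A model with no pair, or with $p=1$, has at least $P-1$ edges as axes. If one model is of this kind and the other has a pair, we obtain $P-3\ge2$ suitable axes.

It remains to treat $p=n=2$ for both models. They then share at least $P-4$ suitable axes. This fails to give two only if $P=5$ and exactly one is shared. In that case we can number the columns so that:

- $U=\{1,2\}$, and $\mathbf a_5'=\mathbf a_5$;
- $\mathbf a_1',\mathbf a_2'$ span edges of $\mathsf C$, in the plane of $\mathbf a_1,\mathbf a_2$;
- $\mathbf a_3',\mathbf a_4'$ span the plane of $\mathbf a_3,\mathbf a_4$.

Project along $\mathbf a_4$. The second mixture becomes a mixture of four independent weights, one of them being $x_3(w_3'\mathbf a_3'+w_4'\mathbf a_4')$. This weight is positive and has the required moments, since its ratio to $w_5'$ has the law of $w_3/w_5$. Lemma 9 applies with the common axes 3 and 5, and shows that $\mathbf a_1,\mathbf a_2\in\mathsf C$. But $\mathbf a_i\notin\mathsf C$ for a pair $(i,j)$. So this case cannot occur.

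**Non-simplicial cones.** Both models have $p\ge2$, $q\ge1$ and $n\ge3$.

The free coordinates are exactly the facet forms that lie outside the span of the other facet forms. To check this, note that any non-free facet form involves only indices from some triple in $U\cup L$ that meets $U$ at least twice and $L$ at least once. By (17), the three-weight model on that triple has at least four facet forms. They are facet forms of $\mathsf C$, and any three of them are independent, as they bound a pointed three-dimensional cone.

A free axis is the common kernel of all facet forms but its own. The two models therefore have the same free axes and the same $n$. By (17), they also have the same value of $(p-2)(q-1)$. If $n=3$, two free axes suffice. Assume $n\ge4$.

A *box cone* is a cone of the form $\{z_0\ge0,\ \underline c_kz_0\le z_k\le\overline c_kz_0\}$, with $\underline c_k<\overline c_k\le\infty$. It is non-simplicial exactly when at least two $\overline c_k$ are finite. In that case it determines its coordinate axes for $k\ge1$. Indeed, opposite facets are exactly those that meet in codimension above two. Each axis is then the common kernel of the facet forms left after deleting two opposite facets, or one unpaired facet.

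*Case $q=1$.* Write $L=\{j\}$. Then $\mathsf C$ is a box cone with $z_0=\eta_j$. It has $2^{n-1}$ non-free edges, and it determines every axis with index $k\ne j$.

*Case $p=2$.* Write $U=\{1,2\}$. The non-free part of $\mathsf C$ is given by $\eta_j\ge\max(\xi_1,\xi_2)$ for $j\in L\setminus U$, with $(x_1,x_2)$ in a planar cone whose interior contains the ray $\xi_1=\xi_2$. It is generated by these $\mathbf a_j$ and by three vectors $\mathbf g_-,\mathbf g_+,\mathbf g_0$. These lie over the two boundary rays and the ray $\xi_1=\xi_2$, and have $\eta_j=\max(\xi_1,\xi_2)$. After scaling, the only linear relation among the $n+1$ generators is

$$\mathbf g_-+\mathbf g_+=\mathbf g_0+\sum_{j\in L\setminus U}c_j\mathbf a_j,\qquad c_j>0 .$$

All of them span edges, since each side has at least two terms. The cone determines the $n-1\ge3$ edges on the right, and $n-2$ of these are axes.

Since $2^{n-1}>n+1$, the two models fall in the same one of these two cases whenever $(p-2)(q-1)=0$. If $q=1$, they share the $P-2$ axes outside any pair. If $p=2$, they share all axes in $L\setminus U$ except possibly one, of index $j$. Together with the free axes, this gives $P-3\ge2$ axes outside the pair $(1,j)$.

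*Case $p\ge3$, $q\ge2$.* The facet of a pair $(i,j)$ is a box cone with $z_0=\xi_i=\eta_j$, whose axes are those with index outside $\{i,j\}$. It is non-simplicial when $|U\setminus\{i,j\}|\ge2$.

If $p\ge4$, this holds for every pair, and (17) shows that there are more than $n$ pairs. If $p=3$, it holds for $3(n-3)\ge n-1$ pairs. The second model has at most $n-2$ non-free zero facets. So some non-simplicial facet is a pair facet for both models, and its $P-2$ axes are common.

Lemma 9 now applies in every case. ∎
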